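# Sharp Worst-Case Power Analysis for Local Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Bansak (2020) bounded the power of the Wald test of a zero local average treatment effect (LATE) using only an effect size, a compliance rate and a sample size. This paper improves that bound in two ways. First, it finds the exact minimum of the noncentrality parameter on which the bound rests, for any assignment probability and without assuming homoskedasticity. Under Bansak's assumptions, this minimum strictly exceeds his bound whenever compliance is imperfect. Second, it gives a closed formula for the worst-case probability that the test, with its estimated standard error, actually rejects in the correct direction. Given bounded effect sizes, bounded fourth moments and an explicit condition on the design, the formula is asymptotically valid and attained, uniformly in the compliance rate. At the 5% level, the condition holds for every balanced design to which Bansak's sample size formula assigns at least 80% power, and the new guarantee is then strictly higher. With 10% compliance and effect sizes from 0.2 to 1, the calculated sample size falls by 9% to 32%. At lower power the earlier guarantee can fail: in one example it promises 41% power when the limiting power is below 0.01%.

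## 1. Introduction

The sample size of an experiment must be chosen before much is known about its outcomes. Noncompliance makes this choice harder, because precision then depends on who declines the treatment and who obtains it without being assigned. A useful power calculation should protect against these unknowns at the smallest possible cost in observations.

Consider $N$ independent and identically distributed units with potential outcomes $Y(0),Y(1)$ and potential treatment uptakes $D(0),D(1)\in\{0,1\}$. We observe an assignment $Z\in\{0,1\}$, the uptake $D=D(Z)$ and the outcome $Y=Y(D)$. Compliers have $D(1)>D(0)$, always-takers have $D(0)=D(1)=1$, and never-takers have $D(0)=D(1)=0$. The compliance rate and the LATE are

$$\pi=P(D(1)>D(0)),\qquad \tau=E[Y(1)-Y(0)\mid D(1)>D(0)].$$

Take $\tau>0$ without loss of generality, and define the effect size $\kappa=\tau/\sqrt{E[\operatorname{Var}(Y\mid Z)]}$.

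Let $V_N$ be the asymptotic variance of the Wald estimator. The main result of Bansak (2020, Proposition 2) is that, when $P(Z=1)=1/2$,

$$\frac{\tau}{\sqrt{V_N}}\ \ge\ \lambda_B:=\frac{0.5\,\kappa\pi\sqrt N}{1+0.5\,\kappa\sqrt{1-\pi^2}}. \tag{1}$$

He converts (1) into a power bound by treating the Wald statistic as normal with unit variance.

This paper improves both steps. Although (1) was presented as tight, it is not tight for any $\pi<1$. Proposition 1 shows that the sharp inequality is

$$\frac{\tau}{\sqrt{V_N}}\ \ge\ \frac{0.5\,\kappa\pi\sqrt N}{\sqrt{1-\kappa^2\pi(1-\pi)/4}+0.5\,\kappa\sqrt{1-\pi}}, \tag{2}$$

and gives the sharp inequality for every other assignment probability.

The larger change concerns the normal approximation. For a fixed effect size, power stays away from one only if $\pi\sqrt N$ stays bounded. This is the weak-instrument regime, in which the Wald statistic need not be asymptotically normal. Propositions 2 and 3 therefore minimize the rejection probability itself. Under an explicit condition on the design, the asymptotic minimum is a difference of two normal probabilities. In a balanced experiment it requires the same inputs as (1).

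Section 2 gives the assumptions and reviews earlier work. Sections 3 and 4 present the two improvements, Section 5 illustrates them, and Section 6 concludes. Proofs are in Appendix A.

## 2. Power in the LATE Context

### 2.1. The Estimator and the Test

Write $p=P(Z=1)\in(0,1)$ and $q=1-p$. The framework is that of Angrist, Imbens and Rubin (1996). The notation $Y=Y(D)$ already imposes the exclusion restriction and the absence of interference.

**Assumption 1 (LATE Model).** $Z$ is independent of $(Y(0),Y(1),D(0),D(1))$, $D(1)\ge D(0)$, $0<\pi<1$, and $0<E[\operatorname{Var}(Y\mid Z)]<\infty$.

Let $\hat\gamma$ and $\hat\pi$ be the differences between the two arms in the sample means of $Y$ and $D$. The Wald estimator is $\hat\tau=\hat\gamma/\hat\pi$. Its asymptotic variance (Imbens and Angrist, 1994) and the usual robust estimate of that variance are

$$V_N=\frac{qv_1+pv_0}{Npq\,\pi^2},\qquad \hat V=\frac{1}{\hat\pi^2}\left(\frac{\hat v_1}{N_1}+\frac{\hat v_0}{N_0}\right).$$

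Here $v_z=\operatorname{Var}(Y-\tau D\mid Z=z)$, $N_z$ is the size of arm $z$, and $\hat v_z$ is the sample variance of $Y-\hat\tau D$ in that arm.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $c=\Phi^{-1}(1-\alpha/2)>0$. The test rejects when $|\hat\tau|>c\sqrt{\hat V}$, and does not reject if these quantities are undefined. Call $P(\hat\tau>c\sqrt{\hat V})$ the *directional power*. It is a lower bound on the two-sided power, and it is the quantity targeted by conventional sample size formulas, including Bansak's.

Bansak also considers two optional restrictions.

**Assumption 2 (Ordered Means).** $E[Y\mid\text{never-taker}]\le E[Y\mid\text{complier}]\le E[Y\mid\text{always-taker}]$, with empty strata omitted.

**Assumption 3 (Homoskedasticity).** $v_0=v_1$.

### 2.2. Limitations of Existing Results

The instrumental variable power formulas of Freeman, Cowling and Schooling (2013) and Wang et al. (2018) require variance components as inputs. Bansak removes these inputs by applying the Cauchy–Schwarz inequality to the reduced-form and first-stage residuals. His worst case requires those residuals to be perfectly negatively correlated, which the LATE model rules out when $\tau>0$ and $0<\pi<1$. His results for $p\ne1/2$ also require Assumption 3.

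The Gaussian limit used in Section 4 comes from Staiger and Stock (1997). Stock and Yogo (2005), Lee et al. (2022) and Angrist and Kolesár (2024) use it to study rejection of a *true* null. Perfect correlation is the extreme case in that literature, and the reduction of the statistic to a quadratic in one normal variable in that case is familiar from it. Keane and Neal (2023) show that the power of the test depends strongly on the direction of endogeneity. To my knowledge, these works do not determine its minimum power. The present paper concerns power only, and does not correct the size distortions they describe.

## 3. Sharp Bounds on the Noncentrality Parameter

Write $x_+=\max(x,0)$, and define

$$r=\max\left(\frac pq,\frac qp\right),\qquad L^2=1-\kappa^2pq\,\pi(1-\pi),\qquad H^2=\frac14-pq\pi-\left(\pi\max(p,q)-\frac12\right)_+^2,$$

with $L$ and $H$ the nonnegative roots.

**Proposition 1.** *Given Assumption 1, $L^2\ge0$ and*

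$$\frac{\tau}{\sqrt{V_N}}\ge\frac{\kappa\pi\sqrt{Npq}}{\sqrt\Omega},\qquad
\Omega=\begin{cases}(L+\kappa H)^2&\text{if }(r-1)L\le\kappa H,\\[4pt] rL^2+\dfrac{r}{r-1}\kappa^2H^2&\text{otherwise.}\end{cases}$$

*If Assumption 2 also holds, $\Omega$ may be replaced by $rL^2+\kappa^2H^2$. If Assumption 3 also holds, $r$ may be replaced by 1 in either bound. For every $(\kappa,\pi,p)$ with $L^2\ge0$, each of these four bounds is attained by a distribution satisfying its assumptions.*

At $p=1/2$ we have $r=1$ and $H^2=(1-\pi)/4$, which gives (2). Table 1 compares the results with Bansak's Propositions 2–5. A smaller $\Omega$ means a stronger bound, and the improvement is strict in every row.

**Table 1. Values of $\Omega$**

| Setting | Bansak (2020) | Sharp value |
|---|---|---|
| $p=1/2$ | $(1+\frac\kappa2\sqrt{1-\pi^2})^2$ | $(L+\frac\kappa2\sqrt{1-\pi})^2$ |
| $p=1/2$, Assumption 2 | $1+\kappa^2(1-\pi^2)/4$ | $1+\kappa^2(1-\pi)^2/4$ |
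| Any $p$, Assumption 3 | $(1+\kappa/2)^2$ | $(L+\kappa H)^2$ |
| Any $p$, Assumptions 2 and 3 | $1+\kappa^2/4$ | $L^2+\kappa^2H^2$ |

Under the normal approximation, the worst-case sample size for directional power $1-\beta$ is therefore

$$N=\frac{\{c+\Phi^{-1}(1-\beta)\}^2\,\Omega}{pq\,\kappa^2\pi^2}. \tag{3}$$

## 4. The Worst-Case Rejection Probability

### 4.1. Deriving the Power Formula

In large samples, the Wald test is a function of the reduced-form $t$-statistic $X$, the first-stage $t$-statistic $F$, and their correlation $\rho$. For candidate means $m,f>0$ of these two statistics, define

$$a=\frac{m+f}2,\qquad b=\frac{|f-m|}2,\qquad \Delta=\sqrt{(a^2-2ca)_+},$$

$$\Pi(m,f)=\Phi(\Delta-b)-\Phi(-\Delta-b). \tag{4}$$

**Definition 1.** The pair $(m,f)$ is *regular* if $\Delta\ge2.51$ or $b\Delta\ge2$.

**Proposition 2.** *Let $(m,f)$ be regular. Let $(X,F)$ be bivariate normal with unit variances, $E[X]\ge m$, $E[F]\ge f$, and any correlation $\rho\in[-1,1]$. Then*

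$$P\left(XF>c\sqrt{X^2-2\rho XF+F^2}\right)\ \ge\ \Pi(m,f). \tag{5}$$

*Equality holds when the means are $(m,f)$ and $\rho=-1$, whether or not the pair is regular.*

The difficulty is that $\rho$ changes both the rejection region and the distribution of $(X,F)$. The proof places a hyperbolic region inside the rejection region and shows that the probability of such a region solves a diffusion equation in which $\rho$ plays the role of time.

To apply (5) to an experiment, define

$$\tilde\sigma^2=q\operatorname{Var}(Y\mid Z=1)+p\operatorname{Var}(Y\mid Z=0).$$

The effect size $\tau/\tilde\sigma$ equals $\kappa$ if $p=1/2$ or if the arms have equal outcome variances. It is always at least $\kappa/\sqrt r$. Given a planning value $\tilde\kappa$ for this effect size, set

$$m=\tilde\kappa\pi\sqrt{Npq},\qquad f=\frac{\pi\sqrt{Npq}}{\sqrt{1/4-pq\pi^2}}. \tag{6}$$

**Assumption 4 (Fourth Moments).** $E[(Y-E[Y\mid Z])^4]\le K\tilde\sigma^4$ for a constant $K$ that does not depend on $N$.

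The analyst does not need to know $K$.

**Proposition 3.** *Fix $p$, $c$ and $\bar\kappa<\infty$. Let $\tilde\kappa_N\in(0,\bar\kappa]$ and $\pi_N\in(0,1)$ be arbitrary sequences, and define $(m_N,f_N)$ by (6).*

*(a) Suppose $(m_N,f_N)$ is regular for all large $N$. For every sequence of distributions satisfying Assumptions 1 and 4, with compliance rate $\pi_N$ and $\tilde\kappa_N\le\tau/\tilde\sigma\le\bar\kappa$,*

$$P\left(\hat\tau>c\sqrt{\hat V}\right)\ge\Pi(m_N,f_N)-o(1).$$

*(b) Suppose $\liminf N\pi_N^2>0$ and $\tilde\kappa_N^2pq\,\pi_N(1-\pi_N)\le1$. There is a sequence of distributions satisfying Assumptions 1 and 4, with compliance rate $\pi_N$ and $\tau/\tilde\sigma=\tilde\kappa_N$, for which*

$$P\left(\hat\tau>c\sqrt{\hat V}\right)=\Pi(m_N,f_N)+o(1),$$

$$P\left(\hat\tau<-c\sqrt{\hat V}\right)\le2\Phi\left(b_N-\sqrt{a_N^2+2ca_N}\right)+o(1).$$

The first condition in (b) follows from regularity, and the second holds whenever $\tilde\kappa_N\le4$. Because the sequences are arbitrary, $\Pi$ is the asymptotic worst-case directional power uniformly over such designs, with strong or weak compliance.

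### 4.2. Comparing the Formula with the Earlier Bound

Regularity can be checked from the planning inputs. In the following common cases it is automatic.

**Proposition 4.** *Let $\alpha\le0.05$, and define $(m,f)$ by (6).*

*(a) If $p=1/2$, $\tilde\kappa=\kappa$ and $\Phi(\lambda_B-c)\ge0.8$, then $(m,f)$ is regular and $\Pi(m,f)>\Phi(\lambda_B-c)$.*

*(b) If $\tilde\kappa\le1.2$ and $\Delta-b\ge0.84$, then $(m,f)$ is regular and $\Phi(-\Delta-b)<0.001$. The condition $\Delta-b\ge0.84$ holds whenever $\Pi(m,f)\ge0.8$.*

Part (a) shows that Bansak's sample size rule is asymptotically safe at conventional power levels, even with a weak instrument, but asks for more observations than (4) requires.

At lower power his bound is not safe. Take $p=1/2$, $\alpha=0.05$, $\kappa=1$ and $\pi=5.2/\sqrt N$. Then $\lambda_B\to1.733$, so (1) promises power of about $0.41$. However, $(m,f)\to(2.6,5.2)$ and $2.6+5.2<4c$, so $\Pi=0$ for large $N$. By Proposition 3(b), there are distributions whose limiting two-sided power is at most $2\Phi(-4.22)<10^{-4}$. The failure lies in the normal approximation, so replacing (1) by (2) would not repair it.

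### 4.3. Solving for the Sample Size and the Minimum Detectable Effect Size

Suppose $\alpha\le0.05$, $\beta\le0.2$ and $\tilde\kappa\le1.2$. Put

$$z=\Phi^{-1}(1-\beta),\qquad s=\frac mf=\tilde\kappa\sqrt{1/4-pq\pi^2}\le0.6.$$

By Proposition 4(b), a design with $\Delta-b=z$ is regular and has $\Pi$ within $0.001$ of $1-\beta$. The roots of $(m-w)(f+w)=c(m+f)$ in $w$ are $-b\pm\sqrt{a^2-2ca}$. Hence $\Delta-b=z$ is equivalent to

$$\frac1{m-z}+\frac1{f+z}=\frac1c. \tag{7}$$

For comparison, Bansak's rule is $1/m+1/f=1/(c+z)$.

Substituting $f=m/s$ in (7) gives $m^2-Am-sz^2=0$, where $A=c+z+s(c-z)$. The required sample size is

$$N=\frac{\left(A+\sqrt{A^2+4sz^2}\right)^2}{4pq\,\tilde\kappa^2\pi^2}. \tag{8}$$

For a given $N$ with $f+z>c$, the minimum detectable effect size is

$$\tilde\kappa=\frac1{\pi\sqrt{Npq}}\left(z+\frac{c(f+z)}{f+z-c}\right),$$

provided this value is at most $1.2$. Outside these ranges, one can evaluate (4) and check Definition 1 directly.

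## 5. Overview and the Method in Context

Proposition 1 involves no approximation and describes the asymptotic variance. Proposition 3 is a large-sample result and describes the test itself. With a fixed compliance rate and a shrinking effect size, all the formulas for balanced designs agree in the limit. Formula (8) remains different in the limit when the effect size is fixed and compliance is low.

Table 2 shows the size of this difference. Its entries are evaluations of the formulas, not simulations.

**Table 2. Sample sizes for 80% power, to the nearest ten ($\alpha=0.05$, $p=1/2$, $\pi=0.1$)**

| $\kappa$ | Bansak | Formula (3) | Formula (8) | Saving from (8) | $\Pi$ at Bansak's $N$ |
|---|---|---|---|---|---|
| 0.2 | 94,880 | 94,010 | 86,250 | 9% | 0.84 |
| 0.5 | 19,580 | 19,130 | 15,730 | 20% | 0.89 |
| 0.8 | 9,590 | 9,240 | 6,940 | 28% | 0.94 |
| 1.0 | 7,040 | 6,720 | 4,790 | 32% | 0.96 |

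Proposition 1 matters more at intermediate compliance rates. In his application to the National JTPA Study, Bansak takes $\pi=0.63$ and $p=0.67$ under Assumption 3, and obtains $N=559$ at $\kappa=0.5$. Under the same assumptions, (3) gives about 480. Without Assumption 3 it gives about 740, so that assumption has real consequences in an unbalanced design.

## 6. Conclusion

The principal strata determine the exact worst-case variance of the Wald estimator, and this strictly improves Bansak's four planning bounds. For regular designs with bounded effect sizes and fourth moments, the asymptotic worst-case directional power also has a closed form. The worst case is left undetermined for designs that have $\Delta>0$ but are not regular. The worst-case rejection probability under ordered means is also not addressed here.

## Appendix A: Proofs

### Proof of Proposition 1

Scale $Y$ so that $E[\operatorname{Var}(Y\mid Z)]=1$ and $\tau=\kappa$. As in Bansak's treatment of ordered means, we condition on the principal stratum $S$. Let $I_C$ be the complier indicator, and define

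$$g=E[Y\mid S],\qquad h=E[D\mid S],\qquad e_z=E[\operatorname{Var}(Y\mid S,Z)\mid Z=z].$$

Thus $h$ equals $1$, $p$ and $0$ for always-takers, compliers and never-takers, respectively. Assumption 1 gives

$$D=h+I_C(Z-p),\qquad E[Y\mid S,Z]=g+\kappa I_C(Z-p).$$

It follows that $E[Y-\kappa D\mid S,Z]=g-\kappa h$. Since $S$ is independent of $Z$,

$$v_z=\operatorname{Var}(g-\kappa h)+e_z. \tag{A.1}$$

Similarly, $\operatorname{Var}(Y)=\operatorname{Var}(g)+\kappa^2pq\pi+pe_1+qe_0$. Subtracting $\operatorname{Var}(E[Y\mid Z])=\kappa^2pq\pi^2$ yields

$$\operatorname{Var}(g)+pe_1+qe_0=L^2. \tag{A.2}$$

In particular, $L^2\ge0$.

Let $w=P(D=1)$. As the share of always-takers varies, $w$ ranges over $[\pi p,\,1-\pi q]$, and $\operatorname{Var}(h)=w(1-w)-pq\pi$. The distance from $1/2$ to this interval is $(\pi\max(p,q)-1/2)_+$. The maximum of $\operatorname{Var}(h)$ is therefore $H^2$, which is positive because $h$ is not constant.

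*The bounds.* Let $\theta=\sqrt{\operatorname{Var}(g)}\in[0,L]$. Since $qe_1+pe_0\le r(pe_1+qe_0)$, equations (A.1) and (A.2) and the Cauchy–Schwarz inequality give

$$qv_1+pv_0\le(\theta+\kappa H)^2+r(L^2-\theta^2). \tag{A.3}$$

The derivative of the right side in $\theta$ is $2\{\kappa H-(r-1)\theta\}$. The maximum is at $\theta=L$ if $(r-1)L\le\kappa H$, and at $\theta=\kappa H/(r-1)$ otherwise. In both cases it equals $\Omega$.

Under Assumption 2, $g$ is a nondecreasing function of $h$, so $\operatorname{Cov}(g,h)\ge0$. Hence

$$qv_1+pv_0\le\theta^2+\kappa^2H^2+r(L^2-\theta^2)\le rL^2+\kappa^2H^2.$$

Under Assumption 3, (A.1) gives $e_0=e_1$, so both arguments hold with $r$ replaced by 1.

*Attainment.* Choose stratum shares with $\operatorname{Var}(h)=H^2$. Let $\theta$ be the maximizer above, or $\theta=0$ under Assumption 2. Under Assumption 3, set $e_0=e_1=L^2-\theta^2$. Otherwise set $e_z=(L^2-\theta^2)/\min(p,q)$ in one arm of smallest probability and $e_z=0$ in the other. With $U$ an independent fair random sign, define

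$$Y(d)=-\frac\theta H h+\kappa(d-h)+I_CU\sqrt{e_d/\pi}.$$

This model has LATE $\kappa$, stratum means $g=-\theta h/H$, and the chosen $e_z$. It satisfies (A.2), so $E[\operatorname{Var}(Y\mid Z)]=1$. It also satisfies whichever optional assumptions were imposed, and each inequality used for the corresponding bound is an equality. $\square$

### Proof of Proposition 2

Let $\xi$ be standard normal, let $\Psi(y)=P((b+\xi)^2<y)$ for $y\in\mathbb R$, and let $\psi$ be the density of $\Psi$. Then $\Pi=\Psi(\Delta^2)$.

Suppose first that the means are $(m,f)$ and $\rho=-1$. Then $X+F=2a$, and $B=(X-F)/2$ is normal with mean $\pm b$ and variance one. We have

$$XF=a^2-B^2,\qquad X^2-2\rho XF+F^2=4a^2. \tag{A.4}$$

The event in (5) becomes $B^2<a^2-2ca$, which proves the equality claim.

The inequality uses three lemmas, proved below. Write $\mu=(1-\rho)/2\in[0,1]$.

**Lemma 1.** *If $X>c$, $F>c$ and $(X-c)(F-c)>c^2\mu^2$, then the event in (5) occurs.*

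The region in Lemma 1 is preserved when $X$ or $F$ increases. It is therefore enough to bound its probability when the means are exactly $(m,f)$. For those means and $t\ge0$, define

$$Q(t,\rho)=P\big(X>c,\ F>c,\ (X-c)(F-c)>t\big).$$

We must show that $Q(c^2\mu^2,\rho)\ge\Pi$.

**Lemma 2.** *$Q$ is continuous on $[0,\infty)\times[-1,1]$. For $t>0$ and $|\rho|<1$, it is smooth and satisfies $Q_\rho=tQ_{tt}$.*

**Lemma 3.** *If $(m,f)$ is regular, then for all real $u$,*

$$\Psi(\Delta^2-u)\ge\Psi(\Delta^2)-\psi(\Delta^2)\,u\,e^{u/2}.$$

The equation in Lemma 2 is the backward equation of a diffusion studied by Feller (1951). We compare $Q$ with

$$W(t,\rho)=\Pi-\psi(\Delta^2)\left(\frac t{\mu^2}-c^2\right)\exp\left(\frac t{2\mu}-\frac{c^2}2\right),\qquad -1\le\rho<1.$$

Put $k=1/(1-\rho)$, so that $dk/d\rho=k^2$. Direct differentiation shows that $e^{kt}$ and $k^2te^{kt}$ both solve the equation in Lemma 2. Since $W$ is a linear combination of these two functions and a constant, $W_\rho=tW_{tt}$. Moreover, $W(c^2\mu^2,\rho)=\Pi$.

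Fix $\rho_0\in(-1,1)$. For large $T>c^2$, we check that $Q\ge W$ on three sides of the rectangle $[0,T]\times[-1,\rho_0]$. Recall that regularity implies $a>2c$.

1. *The side $\rho=-1$.* The factors $X-c$ and $F-c$ have positive sum $2(a-c)$ and product $\Delta^2+c^2-B^2$. Hence $Q(t,-1)=\Psi(\Delta^2+c^2-t)$. Lemma 3 with $u=t-c^2$ gives $Q(t,-1)\ge W(t,-1)$.

2. *The side $t=0$.* For every $\rho$, we have $Q(0,\rho)\ge1-P(X\le c)-P(F\le c)$. The right side does not depend on $\rho$. It equals $Q(0,-1)$, because the two events are disjoint when $X+F=2a$. Thus $Q(0,\rho)\ge Q(0,-1)\ge W(0,-1)=W(0,\rho)$.

3. *The side $t=T$.* Since $\mu\le1$ and $T>c^2$, we have $W(T,\rho)\le W(T,-1)$. This is negative for large $T$, whereas $Q\ge0$.

Now let $\varepsilon>0$ and $R=Q-W+\varepsilon(1+\rho)$. If $R$ had a negative minimum on the rectangle, it would occur at a point with $0<t<T$ and $-1<\rho\le\rho_0$. At that point $R_\rho\le0$ and $R_{tt}\ge0$, which contradicts $R_\rho=tR_{tt}+\varepsilon$. Letting $\varepsilon\downarrow0$ gives $Q\ge W$ on the rectangle. Setting $t=c^2\mu^2$ proves the claim for every $\rho<1$.

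For $\rho=1$ we have $\mu=0$, and $Q(0,1)\ge Q(0,-1)\ge Q(c^2,-1)=\Pi$. $\square$

### Proof of Lemma 1

Let $P=XF$ and $S=X+F$. The hypothesis gives $0<cS<P+c^2(1-\mu^2)$. By the inequality between arithmetic and geometric means,

$$P\ge\left(c+\sqrt{(X-c)(F-c)}\right)^2>c^2(1+\mu)^2.$$

Therefore

$$\begin{aligned}
c^2(X^2-2\rho XF+F^2)&=c^2S^2-4c^2(1-\mu)P\\
&<\{P+c^2(1-\mu^2)\}^2-4c^2(1-\mu)P\\
&=P^2-c^2(1-\mu)^2\{2P-c^2(1+\mu)^2\}\ \le\ P^2.
\end{aligned}$$

Since $P>0$, taking square roots proves the lemma. $\square$

### Proof of Lemma 2

Write $X=m+\xi$ and $F=f+\rho\xi+\sqrt{1-\rho^2}\,\xi'$, with $\xi,\xi'$ independent standard normal variables. For every $(t,\rho)$, the events $X=c$, $F=c$ and $(X-c)(F-c)=t$ have probability zero. Continuity follows by dominated convergence.

For $|\rho|<1$, let $\varphi(x,y)$ be the density of $(X-c,F-c)$. Then

$$Q(t,\rho)=\int_0^\infty\!\!\int_{t/y}^\infty\varphi(x,y)\,dx\,dy.$$

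For $t>0$, the function $\varphi$ and its derivatives, evaluated at $(t/y,y)$, decay faster than any power as $y\to0$ or $y\to\infty$, locally uniformly in $(t,\rho)$. We may therefore differentiate under the integral. This gives

$$Q_{tt}=-\int_0^\infty y^{-2}\varphi_x(t/y,y)\,dy.$$

The identity $\varphi_\rho=\varphi_{xy}$ for the bivariate normal density (Plackett, 1954) gives

$$Q_\rho=-\int_0^\infty\varphi_y(t/y,y)\,dy.$$

Hence

$$Q_\rho-tQ_{tt}=-\int_0^\infty\frac d{dy}\big[\varphi(t/y,y)\big]\,dy=0.\qquad\square$$

### Proof of Lemma 3

For $y>0$, we have $\psi(y)=\phi(b)e^{-y/2}\ell(y)$, where $\ell(y)=\cosh(b\sqrt y)/\sqrt y$. With $w=b\sqrt y$,

$$4y^{5/2}\ell''(y)=(w^2+3)\cosh w-3w\sinh w\ \ge\ (w^2-3w+3)\cosh w>0.$$

Thus $\ell$ is strictly convex. Define

$$\Gamma(u)=\Psi(\Delta^2-u)-\Psi(\Delta^2)+\psi(\Delta^2)ue^{u/2}.$$

Then $\Gamma(0)=0$ and

$$\Gamma(\Delta^2)=\phi(b)\left\{\Delta\cosh(b\Delta)-2\int_0^\Delta e^{-y^2/2}\cosh(by)\,dy\right\}.$$

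The integral is at most $\cosh(b\Delta)\int_0^\infty e^{-y^2/2}dy<1.255\cosh(b\Delta)$. If $b>0$, it is also at most $\sinh(b\Delta)/b\le\cosh(b\Delta)/b$. Either condition in Definition 1 therefore gives $\Gamma(\Delta^2)\ge0$.

For $u<\Delta^2$,

$$\Gamma'(u)=\psi(\Delta^2)e^{u/2}\chi(u),\qquad \chi(u)=1+\frac u2-\frac{\ell(\Delta^2-u)}{\ell(\Delta^2)}.$$

The function $\chi$ is strictly concave, and $\chi(0)=0$. It must be positive somewhere in $(0,\Delta^2)$, since otherwise $\Gamma(\Delta^2)<0$. By concavity, $\chi$ is negative for $u<0$. On $(0,\Delta^2)$ it starts positive and changes sign at most once.

It follows that $\Gamma\ge0$ on $(-\infty,0]$, and that $\Gamma\ge\min\{\Gamma(0),\Gamma(\Delta^2)\}=0$ on $[0,\Delta^2]$. For $u\ge\Delta^2$, we have $\Psi(\Delta^2-u)=0$, so $\Gamma$ is increasing there. $\square$

### Proof of Proposition 3

Scale $Y$ so that $\tilde\sigma=1$. Put

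$$j_N=\pi_N\sqrt{Npq},\qquad G=\sqrt{Npq}\,\hat\gamma,\qquad J=\sqrt{Npq}\,\hat\pi.$$

Let $C_z$ and $\hat C_z$ be the population and sample covariance matrices of $(Y,D)$ in arm $z$. Define

$$\Sigma_N=qC_1+pC_0,\qquad \hat\Sigma=Npq\left(\frac{\hat C_1}{N_1}+\frac{\hat C_0}{N_0}\right).$$

Then $\Sigma_{N,11}=1$. The mixture of the two arms' laws of $D$, with weight $q$ on arm 1, is a Bernoulli law with variance $\Sigma_{N,22}+pq\pi_N^2$. Hence $\Sigma_{N,22}\le1/4-pq\pi_N^2$.

Multiplying the rejection inequality by $J^2$ shows that $\hat\tau>c\sqrt{\hat V}$ exactly when

$$GJ>c\sqrt{\hat\Sigma_{11}J^2-2\hat\Sigma_{12}GJ+\hat\Sigma_{22}G^2}. \tag{A.5}$$

It suffices to show that every subsequence has a further subsequence along which the assertions hold. We may thus assume that $\Sigma_N\to\Sigma$, $j_N\to j$, $m_N\to m$ and $\tau_Nj_N\to m'\ge m$, where the last three limits may be infinite.

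Assumption 4 bounds the fourth central moments in both arms. Conditioning on the assignments and applying Lyapunov's theorem and Chebyshev's inequality gives

$$(G-\tau_Nj_N,\ J-j_N)\Rightarrow\mathcal N(0,\Sigma),\qquad \hat\Sigma\to\Sigma\ \text{ in probability}. \tag{A.6}$$

In part (b), $j>0$ by hypothesis. In part (a), $j=0$ would force $m_N+f_N\to0$, contrary to regularity. Two cases remain.

*Case 1: $j=\infty$.* By (A.6), $P(J>0)\to1$ and $\hat\tau-\tau_N\to0$ in probability. When $J>0$, (A.5) reads

$$G>c\sqrt{\hat\Sigma_{11}-2\hat\tau\hat\Sigma_{12}+\hat\tau^2\hat\Sigma_{22}}.$$

If $m'<\infty$, then $\tau_N\to0$ and the right side tends to $c$. If $m'=\infty$, the right side is bounded in probability while $G\to\infty$. In both cases the directional power tends to $\Phi(m'-c)$. Likewise, the probability of rejecting in the wrong direction tends to $\Phi(-m'-c)$.

Here $f_N\to\infty$. For large $N$, the calculation at $\rho=-1$ in the proof of Proposition 2 gives

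$$\Pi(m_N,f_N)=P\big(m_N+\xi>c,\ (m_N+\xi-c)(f_N-\xi-c)>c^2\big), \tag{A.7}$$

which tends to $\Phi(m-c)$. This proves (a) in this case.

When $m'=m$, it also proves the first assertion of (b), for any admissible sequence of distributions. The second assertion is immediate if $m=\infty$. If $m<\infty$, it follows from $\sqrt{a_N^2+2ca_N}-b_N\to m+c$.

*Case 2: $0<j<\infty$.* Now $\pi_N\to0$, $f_N\to f=2j$, and $m'<\infty$. For (a), the limit $(m,f)$ is regular because Definition 1 is a closed condition. If $m=0$, then $\Delta<b$ and Proposition 2 still applies, since its proof uses only $a>2c$ and not the sign of $m$.

Condition (A.5) defines an open set. By the portmanteau theorem, the lower limit of its probability is at least the corresponding probability under the Gaussian limit. Write $\omega^2=\Sigma_{22}\le1/4$.

If $\omega>0$, the limits of $G$ and $J/\omega$ are jointly normal with unit variances, correlation $\Sigma_{12}/\omega$, and means $m'\ge m$ and $j/\omega\ge f$. The limiting event is the one in (5), so its probability is at least $\Pi(m,f)$.

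If $\omega=0$, then $\Sigma_{12}=0$ and $J\to j$. The limiting probability is $\Phi(m'-c)$, which is at least $\Pi(m,f)$ by the representation (A.7).

Continuity of $\Pi$ completes the proof of (a).

*The construction for (b).* Give always-takers and never-takers probability $(1-\pi_N)/2$ each, with indicators $I_{AT}$ and $I_{NT}$. Let $\tilde h=I_{AT}+qI_C$ and $\tilde L=\{1-\tilde\kappa_N^2pq\,\pi_N(1-\pi_N)\}^{1/2}$. Define

$$Y(d)=\tilde\kappa_N(d-\tilde h)+\tilde L\,U.$$

Here $U=(I_{NT}-I_{AT})/\sqrt{1-\pi_N}$ if $\pi_N\le1/2$, and $U$ is an independent fair random sign otherwise. In both cases $\operatorname{Var}(U)=1$.

The LATE is $\tilde\kappa_N$. The observed outcome is $\tilde LU+\tilde\kappa_NpI_C$ in arm 1 and $\tilde LU-\tilde\kappa_NqI_C$ in arm 0. The covariance terms cancel in $\tilde\sigma^2$, leaving

$$\tilde\sigma^2=\tilde L^2+\tilde\kappa_N^2pq\,\pi_N(1-\pi_N)=1.$$

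The outcomes are uniformly bounded, so Assumption 4 holds.

Case 1 has already been covered. In Case 2, the complier share tends to zero, $\tilde L\to1$, and every noncomplier has $Y=\tilde L(1-2D)/\sqrt{1-\pi_N}$. Thus $\Sigma_{22}=1/4$ and $\Sigma_{12}=-1/2$. It follows that $(G,2J)$ converges to a normal pair with means $(m,f)$, unit variances and correlation $-1$.

By (A.4), the two limiting rejection events are $B^2<a^2-2ca$ and $B^2>a^2+2ca$. Their boundaries have probability zero. The first event has probability $\Pi(m,f)$, and the second has probability at most $2\Phi(b-\sqrt{a^2+2ca})$. $\square$

### Proof of Proposition 4

Throughout, $c>1.95$.

*(a)* By (1) and (6), $\lambda_B=mf/(m+f)=(a^2-b^2)/(2a)$. Put $z=\lambda_B-c>0.84$. Then $a\ge2(c+z)$ and

$$\Delta^2=b^2+2az\ \ge\ 4z(c+z)>9,$$

so the pair is regular.

Let $z_1=\Delta-b$ and $z_2=\Delta+b$. Then $0<z_1\le z_2$ and $z_1z_2=2az$. Also $z_2<2\Delta<2(a-c)$, so $z_1>z+2cz/z_2$. Using $2cz>1$ and the standard bound $\Phi(-x)<\phi(x)/x$ for $x>0$, we obtain

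$$\Phi(z_1)-\Phi(z)\ \ge\ (z_1-z)\phi(z_1)\ >\ \frac{2cz\,\phi(z_2)}{z_2}\ >\ \Phi(-z_2).$$

Hence $\Pi=\Phi(z_1)-\Phi(-z_2)>\Phi(z)$.

*(b)* Since $m/f\le\tilde\kappa/2\le0.6$, we have $b\ge a/4$. As $\Delta>0$, we have $a>2c>3.9$, so $b>0.97$ and $\Delta\ge b+0.84>1.81$. Consequently,

$$a=c+\sqrt{c^2+\Delta^2}>4.6.$$

This improves the estimates to $b>1.15$ and $\Delta>1.99$. Therefore $b\Delta>2$ and $\Phi(-\Delta-b)<\Phi(-3.14)<0.001$.

Finally, $\Pi\ge0.8$ implies $\Phi(\Delta-b)\ge0.8$, and so $\Delta-b>0.84$. $\square$
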